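\documentclass[11pt]{article}

\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}

\def\tn{\tilde{n}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\bv{\bm{v}}
\def\bu{\bm{u}}
\def\bt{\bm{t}}
\def\bh{\bm{h}}
\def\be{\bm{e}}
\def\beps{\bm{\epsilon}}
\def\bxi{\bm{\xi}}
\def\btheta{\bm{\theta}}
\def\bbeta{\bm{\beta}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Sig{\Sigma}
\def\calD{\mathcal{D}}
\def\uls{\textup{uls}}
\def\ols{\textup{ols}}

\title{A short proof of minimax optimality in machine unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Xie, Zhang and Li (2026) identified the minimax rate for unlearning in least squares regression, where the analyst holds the pre-trained estimate, the forget data and a subsample of the remaining data. The hard part is the lower bound, because the pre-trained estimate depends on all the other observations. We prove this bound by a short volume argument. The normal equations turn any accurate unlearning method into an estimate of a Hessian--vector product, and under a Wishart prior no such product can be estimated well. The proof needs no approximation to the law of the pre-trained estimate, no divergence calculation and no reduction to testing. It holds with unit noise variance for every size of the model discrepancy. It also removes the requirement that the dimension be at most of the order of the square root of the sample size. We include the matching upper bound.

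\section{Introduction}
\label{sec1}
Machine unlearning seeks to remove the effect of part of the training data from a fitted model without fitting it again \citep{cao2015towards}. When the removed data are biased or corrupted, this is an estimation problem whose target is the parameter of the data that remain. Often only a small part of those data can still be read.

\citet{xie2026} quantify the resulting loss of accuracy under squared loss. Suppose that there are $p$ covariates, that $\tn_r$ of the $N_r$ remaining samples can be read, that the forget data make up a fraction $\omega_f$ of the $N$ training samples, and that the two regression vectors are at most $\delta$ apart. Their main result is that the minimax rate is
\begin{equation}
\label{rate}
\sqrt{\frac{p}{N_r}}+\min\{\omega_f\delta,1\}\sqrt{\frac{p}{\tn_r}}.
\end{equation}
The first term is the error of retraining, and the second is the cost of unlearning.

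The upper bound follows quickly from the normal equations. In this paper, we show that the same equations also give the lower bound.

\subsection{Related work}
The only earlier proof of the lower bound that we know is that of \citet[Theorems 3.3 and 5.2]{xie2026}. They fix the forget distribution, perturb the covariance of the remaining covariates over a hypercube, and apply Assouad's lemma. To bound the total variation distances, they linearize the pre-trained estimate, compare the laws of the linearization under neighboring hypotheses, and compare it with the exact estimate under a second conditioning. This takes six auxiliary lemmas and requires $p\lesssim\sqrt N$. A theorem of \citet{ma2024high} then converts the risk bound into a probability bound. We keep their idea of fixing the forget distribution and placing the difficulty in the remaining covariance. The cost of knowing a covariance only through a small sample appears earlier in the work of \citet{li2022proxy} on summary statistics.

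Other lower bounds for unlearning concern different criteria. \citet{regehr2026} study the utility of certified unlearning for strongly convex losses. \citet{radic2026} and \citet{cheng2026} construct data sets that look identical to the unlearning algorithm but lead to different retrained models. These results do not address the rate (\ref{rate}).

Our tools have precedents. Lower bounds through volumes and small-ball probabilities are developed by \citet{duchi2013} and \citet{chen2016}. Replacing an observation by a guess, at a price set by its largest conditional density, is the idea behind maximal leakage \citep{issa2020} and its use for Bayes risks \citep{esposito2023}. \citet{braverman2020} prove query lower bounds from the fact that a partly observed Wishart matrix contains an independent Wishart matrix. Lemma \ref{lem-wishart} uses the same kind of splitting.

\subsection{Our contributions}
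We give a new proof of the lower bound in (\ref{rate}). It uses one elementary lemma, and the only external estimate it needs is the standard operator norm bound for a Gaussian sample covariance matrix. The statement obtained is stronger than the original one. The condition $p\leq c_0\min\{\sqrt N,\tn_r\}$ is relaxed to $p\leq N$, and the error probability can be any constant below one. The proof is also uniform in $\delta$, whereas one step of the earlier proof treats the forget coefficients as bounded (Section \ref{sec3-3}). The rate, the estimators and the argument for the upper bound are due to \citet{xie2026}.

\subsection{Organization and notation}
Section \ref{sec2} describes the problem and the idea of the proof. Section \ref{sec3} states the upper and lower bounds, and Section \ref{sec4} is a brief discussion. Complete proofs are in the Supplementary Material that follows the references.

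We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\be_1$ for the first coordinate vector. A standard Gaussian matrix has independent $N(0,1)$ entries. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Problem set-up}
\label{sec2}
Section \ref{sec2-1} defines the model and the estimators, and Section \ref{sec2-2} outlines the argument.

\subsection{Problem statement}
\label{sec2-1}
The remaining data $\calD_r=(X_r,\by_r)$ and the forget data $\calD_f=(X_f,\by_f)$ consist of $N_r$ and $N_f$ independent samples in $\R^p\times\R$. Put $N=N_r+N_f$, $\omega_r=N_r/N$ and $\omega_f=N_f/N$. Write
\[
\by_r=X_r\btheta_r+\beps_r,\qquad \by_f=X_f\btheta_f+\beps_f,
\]
where $\btheta_r$ and $\btheta_f$ minimize the expected squared losses, so that $\E[X_r^\top\beps_r]=\E[X_f^\top\beps_f]=0$. The subsample $\widetilde\calD_r=(\widetilde X_r,\tilde\by_r)$ consists of $\tn_r$ rows of $\calD_r$, chosen uniformly at random and independently of the data. The pre-trained estimate $\hat\btheta_p$ is the least squares fit to all $N$ samples. The goal is to estimate $\btheta_r$ within the class $\mathcal F$ of measurable functions of $(\hat\btheta_p,\calD_f,\widetilde\calD_r)$.

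Define
\[
\widehat\Sig_r=\frac{X_r^\top X_r}{N_r},\qquad F=\frac{X_f^\top X_f}{N_r},\qquad \widetilde S=\widetilde X_r^\top\widetilde X_r,\qquad \bxi=\frac{X_r^\top\beps_r+X_f^\top\beps_f}{N_r}.
\]
The normal equations for $\hat\btheta_p$ read
\begin{equation}
\label{normal}
\widehat\Sig_r(\hat\btheta_p-\btheta_r)=F(\btheta_f-\hat\btheta_p)+\bxi.
\end{equation}
Let $\widetilde\Sig_r=\widetilde S/\tn_r$, and let $\tilde\btheta_r^{(\ols)}$ be the least squares fit to $\widetilde\calD_r$. In closed form, the unlearning least squares (ULS) estimator of \citet{xie2026} and its robustified version are
\[
\hat\btheta_r^{(\uls)}=\hat\btheta_p-\frac{1}{N_r}\widetilde\Sig_r^{-1}X_f^\top(\by_f-X_f\hat\btheta_p),\qquad
\hat\btheta_r^{(\uls+)}=\frac{\omega_r\hat\btheta_r^{(\uls)}+\lambda\tilde\btheta_r^{(\ols)}}{\omega_r+\lambda}.
\]

\subsection{Rationale for the proof}
\label{sec2-2}
Suppose that $\hat\btheta$ is close to $\btheta_r$ and that $\btheta_f$ is known. With $\Sig_r=\E[\widehat\Sig_r]$, equation (\ref{normal}) gives
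\[
\Sig_r(\hat\btheta_p-\hat\btheta)\approx F(\btheta_f-\hat\btheta_p).
\]
The analyst can compute both $\bz=\hat\btheta_p-\hat\btheta$ and the right-hand side, and therefore knows $\Sig_r\bz$ about as accurately as $\btheta_r$. The subsample determines such a product only up to an error of order $\|\bz\|\sqrt{p/\tn_r}$. We can arrange that $\|\bz\|\asymp\min\{\omega_f\delta,1\}$, and this error is then the cost of unlearning.

It remains to see that $\hat\btheta_p$ does not help. We draw $\btheta_r$ from a Gaussian prior independent of $\Sig_r$. Then $\hat\btheta_p$ falls in a known ball, where its conditional density is at most $C^p$ times the uniform density. Handing the analyst a uniform point of the ball instead of $\hat\btheta_p$ thus reduces the chance of success by a factor of at most $C^p$. We can afford this factor, because in $p$ dimensions it is offset by shrinking the allowed error by a constant.

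\section{Minimax optimality under squared loss}
\label{sec3}
Section \ref{sec3-1} recalls the upper bound, Section \ref{sec3-2} gives the lower bound, and Section \ref{sec3-3} compares the two constructions for the lower bound.

\subsection{Convergence analysis}
\label{sec3-1}
Fix constants $K>0$ and $M>1$.

\begin{condition}[Sub-Gaussian data]
\label{cond1}
The rows of $X_r$ and $X_f$ and the entries of $\beps_r$ and $\beps_f$ have sub-Gaussian norm at most $K$. The eigenvalues of $\Sig_r=\E[\widehat\Sig_r]$ and $\Sig_f=\E[X_f^\top X_f/N_f]$ lie in $[1/M,M]$.
\end{condition}

The samples need not be identically distributed, and the regression function need not be linear. \citet{xie2026} assume sub-Gaussian responses instead of sub-Gaussian residuals. That assumption bounds $\|\btheta_r\|$ and $\|\btheta_f\|$, and hence implies Condition \ref{cond1}. The next theorem collects the bounds on the estimation error from their Theorems 3.1 and 5.1.

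\begin{theorem}[Upper bound]
\label{thm-upper}
Assume Condition \ref{cond1}, $\|\btheta_r-\btheta_f\|\leq\delta$, and that $\omega_r$ is bounded away from zero. Let $p\leq c_0\min\{\tn_r,N_f\}$ for a small constant $c_0$, and let $\lambda=C_0\omega_r\omega_f\delta$ for any constant $C_0>0$. With probability at least $1-e^{-p}$,
\[
\|\hat\btheta_r^{(\uls)}-\btheta_r\|\lesssim\sqrt{\frac{p}{N_r}}+\omega_f\delta\sqrt{\frac{p}{\tn_r}},\qquad
\|\hat\btheta_r^{(\uls+)}-\btheta_r\|\lesssim\sqrt{\frac{p}{N_r}}+\min\{\omega_f\delta,1\}\sqrt{\frac{p}{\tn_r}}.
\]
\end{theorem}

\subsection{Minimax lower bound}
\label{sec3-2}
For $\bbeta=(\btheta_r,\btheta_f,\Sig_r)$, let $\P_{\bbeta}$ be the model in which the rows of $X_r$ are $N(0,\Sig_r)$, the rows of $X_f$ are $N(0,I_p)$, the entries of $\beps_r$ and $\beps_f$ are $N(0,1)$, and all of these are independent. Consider
\[
\Theta^\circ_p(\delta)=\left\{\bbeta:\ \|\btheta_r-\btheta_f\|\leq\delta,\ M^{-1}I_p\preceq\Sig_r\preceq MI_p\right\}.
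\]
This is the part of the space $\Theta_p(\delta)$ of \citet{xie2026} on which $\Sig_f=I_p$ and both noise variances equal one. A lower bound over it holds over $\Theta_p(\delta)$, and it cannot be obtained by inflating the noise.

\begin{theorem}[Lower bound]
\label{thm-lower}
For every $M>1$ and $\eta\in(0,1)$, there is $c=c(M,\eta)>0$ with the following property. If $\omega_r\geq1/2$ and $p\leq N$, then for all $\delta\geq0$ and $0\leq\tn_r\leq N_r$,
\[
\inf_{\hat\btheta\in\mathcal F}\ \sup_{\bbeta\in\Theta^\circ_p(\delta)}\P_{\bbeta}\left(\|\hat\btheta-\btheta_r\|\geq c\sqrt{\frac{p}{N_r}}+c\min\{\omega_f\delta,1\}\sqrt{\frac{p}{\max\{\tn_r,p\}}}\right)\geq1-\eta.
\]
\end{theorem}

Restricting to $p\leq\min\{\sqrt N,\tn_r\}$ gives Theorem 5.2 of \citet{xie2026}, and restricting further to $\omega_f\delta\leq1$ gives their Theorem 3.3. Every model in $\Theta^\circ_p(\delta)$ satisfies Condition \ref{cond1} with $K$ depending only on $M$. Hence (\ref{rate}) is the minimax rate whenever $\omega_r\geq1/2$ and $p\leq c_0\min\{\tn_r,N_f\}$. It is attained by $\hat\btheta_r^{(\uls+)}$ for all $\delta$, and by $\hat\btheta_r^{(\uls)}$ when $\omega_f\delta\leq1$.

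\subsection{Comparison to the earlier construction}
\label{sec3-3}
The hypotheses of \citet{xie2026} tie $\btheta_r$ to $\Sig_r$ so that the population version of $\hat\btheta_p$ is always zero. In the proof of their Lemma B.4, the total variance of $X_f^\top\by_f$ is bounded by a constant times $N_fp$. This variance is of order $N_fp(1+\|\btheta_f\|^2)$, and $\|\btheta_f\|\asymp\min\{\delta,1/\omega_f\}$ in their construction. The step is therefore valid when $\delta$ is bounded, but not uniformly in $\delta$ and $\omega_f$.

The obstacle is real. Fix $p$, $\tn_r$, $N_f\geq1$ and $\bm b\neq0$, put $\btheta_f=(N_r/N_f)\bm b$, and let $N_r\to\infty$. By (\ref{normal}), $\hat\btheta_p\to\btheta_r+\Sig_r^{-1}\bm w$, where $\bm w=X_f^\top X_f\bm b/N_f$ is observed and has a density. Two distinct pairs $(\btheta_r,\Sig_r)$ give different limits almost surely, so the total variation distance between the corresponding laws of the observations tends to one. Drawing $\btheta_r$ from a continuous prior, independently of $\Sig_r$, avoids this problem.

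\section{Discussion}
\label{sec4}
Both sides of the minimax rate come from the identity (\ref{normal}). ULS estimates the action of the Hessian on one vector from the subsample, and every accurate method implicitly does the same. Theorem \ref{thm-lower} also covers $\tn_r=0$, where it shows that the forget data alone cannot remove an error of order $\min\{\omega_f\delta,1\}$. Smooth losses satisfy an analogue of (\ref{normal}) with an integrated Hessian. It would be interesting to extend the argument to generalized linear models, where a replacement for the Wishart calculation is needed.

\clearpage
\appendix
\begin{center}
{\large\bfseries Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm-upper}}
\begin{proof}
We first record the usual concentration bounds, allowing for heterogeneous samples. Let $\zeta_1,\dots,\zeta_m$ be independent, with bounded sub-exponential norms and $\sum_i\E\zeta_i=0$. Let $J$ be an independent, uniformly chosen subset of $\{1,\dots,m\}$ of size $n$. By Maclaurin's inequality for elementary symmetric means,
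\[
\E\exp\Big(a\sum_{i\in J}\zeta_i\Big)\leq\Big(\frac1m\sum_{i=1}^m\E e^{a\zeta_i}\Big)^n\leq e^{Cna^2}\qquad\text{for }|a|\leq c.
\]
Hence $\P(|\sum_{i\in J}\zeta_i|>nt)\leq2\exp(-cn\min\{t,t^2\})$. Apply this to $(\bu^\top\bx_i)^2-\bu^\top\Sig\bu$ and to $\bu^\top\bx_i\epsilon_i$, where $\Sig$ is $\Sig_r$ or $\Sig_f$ as appropriate and $\bu$ runs over a $1/4$-net of the unit sphere with at most $9^p$ points. With probability at least $1-e^{-p}$, each of the samples $\calD_r$, $\widetilde\calD_r$ and $\calD_f$, of size $n$ say, then satisfies
\[
\Big\|\frac1n\sum_i\bx_i\bx_i^\top-\Sig\Big\|+\Big\|\frac1n\sum_i\bx_i\epsilon_i\Big\|\lesssim\sqrt{p/n}.
\]
On this event $\widehat\Sig_r$ and $\widetilde\Sig_r$ have bounded inverses, $\|F\|\lesssim\omega_f$ and $\|\bxi\|\lesssim\sqrt{p/N_r}$. By (\ref{normal}),
\begin{align*}
(\widehat\Sig_r+F)(\hat\btheta_p-\btheta_r)&=F(\btheta_f-\btheta_r)+\bxi,\\
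\widetilde\Sig_r(\hat\btheta_r^{(\uls)}-\btheta_r)&=(\widetilde\Sig_r-\widehat\Sig_r)(\hat\btheta_p-\btheta_r)+X_r^\top\beps_r/N_r.
\end{align*}
The first line gives $\|\hat\btheta_p-\btheta_r\|\lesssim\omega_f\delta+\sqrt{p/N_r}$, and the second then gives the bound for ULS. Finally, $\|\tilde\btheta_r^{(\ols)}-\btheta_r\|\lesssim\sqrt{p/\tn_r}$, and $\hat\btheta_r^{(\uls+)}$ averages $\hat\btheta_r^{(\uls)}$ and $\tilde\btheta_r^{(\ols)}$ with weights proportional to $1$ and $C_0\omega_f\delta$. The second bound follows because $\omega_f\delta/(1+C_0\omega_f\delta)\lesssim\min\{\omega_f\delta,1\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}
We use three standard facts. First, the $N(0,r^2I_p/p)$ density is at least $(2\pi er^2/p)^{-p/2}$ on the ball of radius $r$, so
\begin{equation}
\label{vol}
\textup{vol}\{\bh\in\R^p:\|\bh\|\leq r\}\leq(2\pi er^2/p)^{p/2}.
\end{equation}
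Second, if $B\in\R^{m\times p}$ has independent $N(0,\Sig)$ rows, then for an absolute constant $C$,
\begin{equation}
\label{cov}
\E\|B^\top B-m\Sig\|\leq C(\sqrt{mp}+p)\|\Sig\|
\end{equation}
by \citet[Theorem 4.7.1]{vershynin2018}. Third, if $\Sig=I_p$, conditioning on the first column of $B$ gives
\begin{equation}
\label{col}
B^\top B\be_1\overset{d}{=}(Q,\sqrt Q\,\bm g),\qquad Q\sim\chi^2_m\ \text{and}\ \bm g\sim N(0,I_{p-1})\ \text{independent}.
\end{equation}

The following lemma says that a sample cannot determine any product $\Sig\bz$ accurately, even if $\bz$ is chosen after the sample is seen.

\begin{lemma}
\label{lem-wishart}
Let $k\geq\max\{2n,8p\}$ and $\Sig=G^\top G/k$, where $G\in\R^{k\times p}$ is standard Gaussian. Given $\Sig$, let $X\in\R^{n\times p}$ have independent $N(0,\Sig)$ rows. For all measurable $\R^p$-valued functions $\bz$ and $\bv$ of $X$ and all $a>0$,
\[
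\P\left(\|\Sig\bz-\bv\|<a\sqrt{p/k}\,\|\bz\|\right)\leq(4a)^p.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-wishart}]
Realize $X$ as $ZG/\sqrt k$, where $Z\in\R^{n\times k}$ is standard Gaussian and independent of $G$. Condition on $Z$ and on the projections of the columns of $G$ onto the row space of $Z$. Then $\bz$ and $\bv$ are fixed, and $k\Sig$ is a fixed matrix plus $B^\top B$, where $B\in\R^{m\times p}$ is standard Gaussian and $m=k-n\geq k/2\geq2p+2$. The event is empty if $\bz=0$, so by scaling and rotation we may take $\bz=\be_1$.

By (\ref{col}), the density of $B^\top B\be_1$ is at most $\sup_{x>0}f_m(x)(2\pi x)^{-(p-1)/2}$, where $f_m$ is the $\chi^2_m$ density. The supremum is attained at $x=m-p-1\geq m/2$. Stirling's formula gives $f_m\leq f_m(m-2)\leq\{4\pi(m-2)\}^{-1/2}\leq(\pi m)^{-1/2}$. So the density is at most $(\pi m)^{-p/2}\leq(\pi k/2)^{-p/2}$. The event places $B^\top B\be_1$ in a fixed ball of radius $a\sqrt{pk}$. By (\ref{vol}), its probability is at most $(4ea^2)^{p/2}\leq(4a)^p$.
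\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
\underline{\textbf{Preliminaries.}}
Fix $\hat\btheta\in\mathcal F$. By exchangeability, we may take $\widetilde\calD_r$ to be the first $\tn_r$ rows of $\calD_r$. Let $\gamma\leq1/3$ be the reciprocal of a positive integer, small enough in terms of $M$ and $\eta$. The constants $C,C_1,C_2,C_3$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\eta$, and not on $\gamma$. Put
\[
\kappa=\min\{\omega_f\delta,1\},\qquad k=\gamma^{-2}\max\{\tn_r,p\},\qquad s=\sqrt{p/k}\leq\gamma,\qquad R=\kappa s.
\]
Let $\rho=\sqrt{p/N_r}$ if $\sqrt{p/N_r}>\gamma R$, and let $\rho=R$ otherwise. In both cases the rate in the theorem satisfies $\sqrt{p/N_r}+R/\gamma\leq2\rho/\gamma^2$. The theorem therefore follows, with $c=\gamma^3/2$, once we find a prior on $\bbeta$ such that, under the joint law of $\bbeta$ and the data,
\begin{equation}
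\label{goal}
\P\left(\bbeta\in\Theta^\circ_p(\delta),\ \|\hat\btheta-\btheta_r\|>\gamma\rho\right)\geq1-\eta.
\end{equation}

\medskip
\noindent\underline{\textbf{Part 1. The retraining error.}}
Suppose that $\sqrt{p/N_r}>\gamma R$. Take $\Sig_r=I_p$ and $\btheta_f=\btheta_r\sim N(0,I_p/N)$. Given all $N$ samples, $\btheta_r$ is Gaussian with precision matrix $NI_p+X_r^\top X_r+X_f^\top X_f$. By (\ref{cov}) and Markov's inequality, with probability at least $1-\eta/2$ its conditional density is at most $(CN)^{p/2}$. By (\ref{vol}) and $N\leq2N_r$, the ball of radius $\gamma\sqrt{p/N_r}$ around $\hat\btheta$ then has conditional probability at most $(C\gamma)^p\leq\eta/2$. This proves (\ref{goal}).

\medskip
\noindent\underline{\textbf{Part 2. The cost of unlearning.}}
Suppose that $\sqrt{p/N_r}\leq\gamma R$. Then $\kappa>0$, $N_f\geq1$ and $k\leq\gamma^2N_r$. With $G\in\R^{k\times p}$ standard Gaussian and independent of $\btheta_r$, take
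\[
\Sig_r=\frac{G^\top G}{k},\qquad \btheta_r\sim N\Big(0,\frac{R^2}{p}I_p\Big),\qquad \btheta_f=\frac{\kappa N_r}{2\sqrt{N_f(N_f+p-1)}}\,\be_1.
\]
Since $\btheta_f$ is deterministic, $\calD_f$ is independent of $(\Sig_r,\btheta_r,\calD_r)$, and $\bt_0=(I_p+F)^{-1}F\btheta_f$ is a function of $\calD_f$. There is an event $\mathcal E$ of probability at least $1-\eta/2$ on which
\begin{equation}
\label{good}
\begin{gathered}
\|\Sig_r-I_p\|\lesssim s,\qquad \|\widehat\Sig_r-\Sig_r\|\lesssim\gamma R,\qquad \|\widetilde S\|\lesssim k,\qquad \|F\|\lesssim1,\\
\|\btheta_r\|\lesssim R,\qquad \|\bxi\|\lesssim\gamma R,\qquad \|\bt_0\|\asymp\kappa.
\end{gathered}
\end{equation}
The first six bounds follow from Markov's inequality, using (\ref{cov}), $\E\|\btheta_r\|^2=R^2$ and $\E\|\bxi\|^2=Np/N_r^2$. For the last, $\|F\|\lesssim1$ gives $\|\bt_0\|\asymp\|F\btheta_f\|$. By (\ref{col}), $4\|F\btheta_f\|^2/\kappa^2$ is a product of two variables with laws $\chi^2_m/m$, for $m=N_f$ and $m=N_f+p-1$. Each lies in $[1/C,C]$ with probability at least $1-\eta/8$, uniformly in $m\geq1$, by Markov's inequality and (\ref{vol}).

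We have $\|\btheta_f\|\leq\delta/2$ and $R\leq\gamma\delta$. For small $\gamma$, (\ref{good}) therefore shows that $\bbeta\in\Theta_p^\circ(\delta)$ on $\mathcal E$. It also shows that the eigenvalues of $\Sig_r$, $\widehat\Sig_r$ and $H=\widehat\Sig_r-\widetilde S/N_r$ lie in $[1/2,2]$ on $\mathcal E$. To prove (\ref{goal}), it remains to show that the event
\[
\mathcal S=\mathcal E\cap\{\|\hat\btheta-\btheta_r\|\leq\gamma R\}
\]
has probability at most $\eta/2$.

\medskip
\noindent\textbf{Part 2(i). Success determines a Hessian--vector product.}
By (\ref{normal}) and the definition of $\bt_0$,
\[
(\widehat\Sig_r+F)(\hat\btheta_p-\bt_0)=\widehat\Sig_r\btheta_r+\bxi-(\widehat\Sig_r-I_p)\bt_0.
\]
Hence (\ref{good}) gives
\begin{equation}
\label{ball}
\|\hat\btheta_p-\bt_0\|\leq C_1R\quad\text{on }\mathcal E.
\end{equation}
For $\bt\in\R^p$, run the estimator with $\bt$ in place of $\hat\btheta_p$, and define
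\[
\bz(\bt)=\bt-\hat\btheta(\bt,\calD_f,\widetilde\calD_r),\qquad \bv(\bt)=F(\btheta_f-\bt).
\]
By (\ref{normal}) again,
\[
\Sig_r\bz(\hat\btheta_p)-\bv(\hat\btheta_p)=\Sig_r(\btheta_r-\hat\btheta)+(\Sig_r-\widehat\Sig_r)(\hat\btheta_p-\btheta_r)+\bxi.
\]
On $\mathcal S$ the right-hand side has norm $\lesssim\gamma R=\gamma s\kappa$, because $\|\hat\btheta_p-\btheta_r\|\lesssim1$ by (\ref{good}) and (\ref{ball}). On $\mathcal S$ we also have $\|\bz(\hat\btheta_p)-\bt_0\|\lesssim R\leq\gamma\kappa$, so $\|\bz(\hat\btheta_p)\|\asymp\kappa$ for small $\gamma$. Thus, for a suitable $C_2$, on $\mathcal S$ the vector $\hat\btheta_p$ belongs to the random set
\[
\mathcal A=\left\{\bt\in\R^p:\ \|\Sig_r\bz(\bt)-\bv(\bt)\|<C_2\gamma s\|\bz(\bt)\|\right\}.
\]

\medskip
\noindent\textbf{Part 2(ii). A fixed guess rarely succeeds.}
Fix $\bh\in\R^p$. Condition on $(\btheta_r,\beps_r,\calD_f)$, which is independent of $(\Sig_r,\widetilde X_r)$. Then $\bz(\bt_0+\bh)$ and $\bv(\bt_0+\bh)$ are functions of $\widetilde X_r$ alone, and Lemma \ref{lem-wishart} gives
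\begin{equation}
\label{guess}
\P(\bt_0+\bh\in\mathcal A)\leq(4C_2\gamma)^p.
\end{equation}

\medskip
\noindent\textbf{Part 2(iii). The pre-trained estimate is little better than a guess.}
Let $\check X_r$ and $\check\beps_r$ be the covariates and noise of the samples in $\calD_r\setminus\widetilde\calD_r$. Then $H=\check X_r^\top\check X_r/N_r$, which is almost surely invertible since $N_r-\tn_r\geq p$. Let $\mathcal H$ be the $\sigma$-field generated by $(\Sig_r,X_r,\tilde\by_r,\check\beps_r,\calD_f)$. It determines $\bt_0$ and $\mathcal A$. Among these variables only $\tilde\by_r$ involves $\btheta_r$, so given $\mathcal H$ the vector $\btheta_r$ is Gaussian with precision matrix $pR^{-2}I_p+\widetilde S$. Moreover,
\[
(\widehat\Sig_r+F)\hat\btheta_p=H\btheta_r+(\widetilde X_r^\top\tilde\by_r+\check X_r^\top\check\beps_r+X_f^\top\by_f)/N_r,
\]
where the matrices and the last term are $\mathcal H$-measurable. The conditional density of $\hat\btheta_p$ given $\mathcal H$ is therefore at most
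\[
L=\|pR^{-2}I_p+\widetilde S\|^{p/2}\,\|H^{-1}(\widehat\Sig_r+F)\|^p.
\]
Since $k\leq p/R^2$, on $\mathcal E$ we have $L\leq L_0:=(C_3\sqrt p/R)^p$. The event $\{L\leq L_0\}$ belongs to $\mathcal H$. Using Part 2(i), then conditioning on $\mathcal H$ and applying Fubini's theorem, and finally using (\ref{vol}) and (\ref{guess}), we obtain
\begin{align*}
\P(\mathcal S)&\leq\P\left(L\leq L_0,\ \|\hat\btheta_p-\bt_0\|\leq C_1R,\ \hat\btheta_p\in\mathcal A\right)\\
&\leq L_0\int_{\|\bh\|\leq C_1R}\P(\bt_0+\bh\in\mathcal A)\,d\bh
\ \leq\ \left(4\sqrt{2\pi e}\,C_1C_2C_3\,\gamma\right)^p.
\end{align*}
For small $\gamma$ this is at most $\eta/2$ for every $p\geq1$, which proves (\ref{goal}).
\end{proof}

\end{document}
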